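# WORST-CASE DISCONTINUITIES OF SOLUTIONS OF PARAMETRIC ε-VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider ε-vector equilibrium problems on a compact convex set. The data range over a convex set and depend, through an arbitrary continuous feedback, on $d$ parameters and on the unknown itself. The bifunction is continuous, and with the data frozen the problem is solvable and $C$-quasiconcave in the unknown. Up to an arbitrarily small increase of the tolerance, we determine how discontinuous a choice of solutions must be for the worst feedback. There are exactly three cases. The discontinuities have codimension one if two frozen solution sets are disjoint. They have codimension two if these sets meet pairwise but have no common point. They are absent if there is a common point. Thus, with two or more parameters, continuous solutions can be guaranteed only when a constant one exists, and this conclusion needs no concavity. We compute the two critical tolerances for $C$-convex problems of bounded oscillation, for approximate fixed points (half the diameter and the Chebyshev radius), and for games with arbitrarily many players, $k$ actions and payoffs in $[0,1]$ (namely $1/2$ and $1-1/k$).

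**Key words:** *ε-vector equilibrium problem, lower semicontinuity, continuous selection, fixed point index, Antoine's necklace*

**Mathematics Subject Classification:** *49J40, 49K40, 54C65, 55M20, 90C31*

## 1 Introduction

Exact equilibria may jump when the data move, and one reason for admitting a tolerance is the hope that approximate equilibria behave better. Building on Loridan's notion of ε-efficiency [14], Kimura, Liou and Yao [11] studied the upper and lower semicontinuity of the solution mapping of the ε-vector equilibrium problem, with parametric variational inequalities and games in view. Their lower semicontinuity theorems assume a form of concavity in the unknown. Later papers, such as [1, 13], obtain Hausdorff or Hölder continuity under related assumptions. For approximate Nash equilibria, see [9].

These results concern the whole solution set, whereas a user of the model has to choose one solution for each value of the parameter. Selection theorems make a continuous choice possible when the solution sets are convex or sufficiently connected [15, 16, 19]. Nonlinear variational inequalities and games usually have neither property. Fixed point theory still provides essential components [12, 17] and continua of solutions [4]. However, there may be several essential components, and a continuum may fold back over the parameter interval. We ask how large the tolerance must be to remove the resulting discontinuities.

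Throughout, $K$ is a nonempty compact convex subset of a real Hausdorff topological vector space $X$, and $W$ is a nonempty convex subset of a real topological vector space. Also, $Z\neq\{\theta_Z\}$ is a real topological vector space with a solid pointed convex cone $C$. For $f:W\times K\times K\to Z$ and $\varepsilon\in\operatorname{int}C$, the *frozen problem* with datum $w\in W$ has the solution set
$$\Omega(w,\varepsilon)=\{x\in K: f(w,x,y)+\varepsilon\notin-\operatorname{int}C\ \text{ for all }y\in K\}.$$

Let $P=[0,1]^d$ with $d\ge1$. A *feedback* is any continuous map $T:P\times K\to W$. Given $p\in P$, our problem is to find $x\in K$ such that
$$(\varepsilon\text{-VEP})_T\qquad f(T(p,x),x,y)+\varepsilon\notin-\operatorname{int}C\quad\text{for all }y\in K.$$
Its solution set is
$$\Omega_T(p,\varepsilon)=\{x\in K: x\in\Omega(T(p,x),\varepsilon)\}.$$

Concavity will be required only of the frozen problems. For instance, let $W$ consist of the continuous convex functions on $K$, with the supremum norm, and let $f(w,x,y)=w(y)-w(x)$. Every continuous scalar bifunction $g(p,x,y)$ that is convex in $y$ and vanishes for $y=x$ then arises from the feedback $T(p,x)=g(p,x,\cdot)$.

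**Example 1.1.** Let $K=W$ be a Euclidean equilateral triangle of side $1$. Let $Z=\mathbb R$, $C=\mathbb R_+$ and $f(w,x,y)=-\|x-w\|$. Then $\Omega_T(p,\varepsilon)$ is the set of ε-fixed points of $T(p,\cdot)$. The frozen solution sets meet pairwise exactly when $\varepsilon\ge1/2$, and they have a common point exactly when $\varepsilon\ge1/\sqrt3$. Let $1/2<\varepsilon<1/\sqrt3$. We shall see that every continuous one-parameter family of self-maps of $K$ has a continuously varying ε-fixed point, while some two-parameter family has none.

Our aim is to show that this pattern is general. Suppose that $f$ is continuous and that the frozen problems are solvable and $C$-quasiconcave in $x$. Allow the tolerance $t\varepsilon$ with any $t>1$. Theorem 3.6 gives the following classification.

| The sets $\Omega(w,\varepsilon)$, $w\in W$ | Discontinuities of the best selection, for the worst $T$ and $t$ |
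|---|---|
| some two are disjoint | dimension $d-1$ |
| any two meet, but there is no common point | dimension $d-2$ (none if $d=1$) |
| there is a common point | none |

A single problem is solvable when each frozen set is nonempty, and one parameter can be handled when any two of them meet. One might therefore expect $d$ parameters to require that any $d+1$ of them meet. In fact two parameters already require that all of them meet.

The positive part follows by applying the fixed point index to two copies of the same problem. The negative part uses the construction of wild Cantor sets due to Antoine [2] and Blankinship [3]. Both tools are classical. To our knowledge, the classification and the pairs of critical tolerances in Corollaries 3.7, 3.9 and 3.10 are new.

## 2 Preliminaries

**Definition 2.1.** A map $h:K\to Z$ is *$C$-convex* if
$$(1-s)h(x)+sh(x')-h((1-s)x+sx')\in C$$
for all $x,x'\in K$ and $s\in[0,1]$. Following [11, Definition 2.3], we call $h$ *$C$-quasiconcave* if $\{x\in K:h(x)\notin z-\operatorname{int}C\}$ is convex, possibly empty, for every $z\in Z$.

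A *polytope* is the convex hull of a finite set. Since $X$ is Hausdorff, polytopes in $X$ carry the Euclidean topology. A *polyhedron* is a finite union of polytopes, and a polyhedron of negative dimension is empty. We write $\mathcal H^k$ for $k$-dimensional Hausdorff outer measure, normalized by $\mathcal H^k([0,1]^k)=1$. In particular, $\mathcal H^0$ is counting measure.

**Definition 2.2.** A mapping $\Gamma:P\to2^K$ is *lower semicontinuous* (l.s.c.) if $\{p:\Gamma(p)\cap V\ne\emptyset\}$ is open for every open $V\subset K$. A *selection* of $\Gamma$ is any map $\sigma:P\to K$ with $\sigma(p)\in\Gamma(p)$ for all $p$. Its set of discontinuity points is denoted by $\operatorname{Disc}\sigma$. We say that $\sigma$ is *continuous off codimension $k$* if $\operatorname{Disc}\sigma$ lies in a polyhedron of dimension at most $d-k$.

If $L\subset K$ and the graph of $\Gamma$ is an open subset of $P\times L$, then $\Gamma$ is l.s.c.

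**Lemma 2.3** ([5]). *Let $Y$ be a compact Hausdorff space, and let $B:Y\to2^K$ have open graph and nonempty convex values. Then there are a polytope $L\subset K$ and a continuous map $b:Y\to L$ with $b(y)\in B(y)$ for all $y$.*

*Proof.* Finitely many open sets $\{y:v_i\in B(y)\}$ cover $Y$. Take a subordinate partition of unity $(\chi_i)$ and put $b=\sum_i\chi_iv_i$. □

**Lemma 2.4** (fixed point index, [8, Chapter VII, §§5–6]). *Let $L$ be a polytope, $h:L\to L$ continuous, and $U\subset L$ relatively open with $U\cap\operatorname{Fix}h$ compact. One can assign to these data an integer $i(h,U)$ with the following properties.*

(i) *$i(h,L)=1$, and $i(h,U)=0$ if $h$ has no fixed point in $U$.*

(ii) *If disjoint open sets $U_1,\dots,U_r\subset U$ cover $U\cap\operatorname{Fix}h$, then $i(h,U)=\sum_j i(h,U_j)$.*

(iii) *If $(h_s)_{0\le s\le1}$ is a homotopy and $U\cap\bigcup_s\operatorname{Fix}h_s$ is compact, then $i(h_0,U)=i(h_1,U)$.*

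(iv) *$i(h\times h',U\times U')=i(h,U)\,i(h',U')$.*

We call a boundary component of a connected manifold *incompressible* if its inclusion induces an injection of fundamental groups. Let $\mathbb D$ be the closed unit disc and $\mathbb S=\mathbb R/4\mathbb Z$. The interval $[0,1]$ embeds isometrically in $\mathbb S$. Let $V=\mathbb D\times\mathbb S$ be the solid torus.

**Lemma 2.5** ([20]; see [18, Chapters 3 and 4]). *There is a smooth embedding $\iota:V\to\operatorname{int}V$ that induces the trivial homomorphism $\pi_1(V)\to\pi_1(V)$, and such that both boundary tori of the connected manifold $V\setminus\iota(\operatorname{int}V)$ are incompressible.*

Here $V$ is the exterior of one component of the Whitehead link, and $\iota(V)$ is a tubular neighborhood of the other. The first property says that the linking number is zero. The second follows from the loop theorem, because the Whitehead link is not split.

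The next proposition is a finite stage of the Antoine–Blankinship construction [2, 3]; see also [7]. We prove it in the form that we need.

**Proposition 2.6.** *Let $N\ge1$ and $\delta>0$. There are finitely many pairwise disjoint compact sets $M_\alpha\subset\mathbb D\times\mathbb S^N$ such that:*

(i) *the projection of each $M_\alpha$ to each of the $N$ circle factors has diameter less than $\delta$;*

(ii) *the graph of every continuous map $\mathbb D\to\mathbb S^N$ meets some $M_\alpha$.*

*Proof.* By Lemma 2.5 we can write $\iota(v)=(u(v),\,r(v)\bmod 4)$ with $r:V\to\mathbb R$ continuous. Choose a positive integer $m$ with $(\max r-\min r)/m<\delta$, and put
$$\iota_l(v)=\Big(u(v),\ \frac{r(v)+4l}{m}\bmod 4\Big),\qquad l=1,\dots,m.$$
These are the lifts of $\iota$ under the covering $V\to V$, $(u,\xi)\mapsto(u,m\xi)$. They are smooth embeddings with disjoint images. The circle coordinate of each image has diameter less than $\delta$.

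The manifold $E=V\setminus\bigcup_l\iota_l(\operatorname{int}V)$ is an $m$-fold covering of $V\setminus\iota(\operatorname{int}V)$. It is connected, because the connected set $\partial V$ contains a whole fibre. Coverings induce injections of fundamental groups, so Lemma 2.5 implies that every boundary torus of $E$ is incompressible. The same is then true of the boundary components of $E\times\mathbb S^{N-1}$.

Let $M=\mathbb D\times\mathbb S^N$, with coordinates $(u,\xi_1,\dots,\xi_N)$. Let $\iota^j_l:M\to\operatorname{int}M$ act as $\iota_l$ on $(u,\xi_j)$ and fix the other coordinates. For a word $\alpha=(l_1,\dots,l_j)$ of length $|\alpha|=j\le N$, put
$$\iota_\alpha=\iota^1_{l_1}\circ\dots\circ\iota^j_{l_j},\qquad M_\alpha=\iota_\alpha(M).$$
Sets $M_\alpha$ belonging to different words of the same length are disjoint. We take the words of length $N$. They satisfy (i), since $\iota^j_{l_j}$ confines $\xi_j$ to a set of diameter less than $\delta$, and the maps applied after it do not change $\xi_j$.

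For $1\le j\le N$ let
$$Y_j=M\setminus\bigcup_{|\alpha|=j}\iota_\alpha(\operatorname{int}M).$$
We claim that $Y_j$ is connected and that all its boundary components are incompressible. This holds for $Y_1=E\times\mathbb S^{N-1}$. The manifold $Y_{j+1}$ is obtained from $Y_j$ by attaching a copy of $E\times\mathbb S^{N-1}$ to each component $\iota_\alpha(\partial M)$, $|\alpha|=j$, along the component $\partial V\times\mathbb S^{N-1}$ of the copy.

Attach these copies one at a time. At each step the common boundary component is incompressible on both sides. By van Kampen's theorem, the new fundamental group is a free product with amalgamation, and both factors inject into it. Hence all remaining boundary components stay incompressible. This proves the claim.

Suppose that the graph of a continuous map $\tau:\mathbb D\to\mathbb S^N$ misses every $M_\alpha$ with $|\alpha|=N$. Then the loop $u\mapsto(u,\tau(u))$, $u\in\partial\mathbb D$, is null-homotopic in $Y_N$. By the claim it is null-homotopic in $\partial M=\partial\mathbb D\times\mathbb S^N$. But its projection to $\partial\mathbb D$ is the identity. This contradiction proves (ii). □

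**Proposition 2.7.** *Let $f$ be continuous, $\varepsilon\in\operatorname{int}C$ and $t>1$. Put*
$$A_t(w)=\{x\in K:f(w,x,y)+t\varepsilon\notin-\operatorname{cl}C\ \text{ for all }y\in K\}.$$

(i) *The mapping $\Omega(\cdot,\varepsilon)$ has closed graph, $\Omega(w,\varepsilon)\subset\Omega(w,\varepsilon')$ whenever $\varepsilon'-\varepsilon\in C$, and $\Omega(w,\varepsilon)=\bigcap_{s>1}\Omega(w,s\varepsilon)$.*

(ii) *The mapping $A_t$ has open graph, and $\Omega(w,\varepsilon)\subset A_t(w)\subset\Omega(w,t\varepsilon)$.*

(iii) *If $f(w,\cdot,y)$ is $C$-quasiconcave for every $y\in K$, then $A_t(w)$ is convex.*

*Proof.* Part (i) holds because $\operatorname{int}C$ is open and $C+\operatorname{int}C\subset\operatorname{int}C$. The complement of the graph of $A_t$ is the projection of a closed subset of $W\times K\times K$ along the compact last factor, so it is closed.

Next we show that
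$$A_t(w)=\bigcup_{1\le s<t}\Omega(w,s\varepsilon).\tag{2.1}$$
If $x\in A_t(w)$, compactness of $K$ gives $s\in[1,t)$ with $f(w,x,y)+s\varepsilon\notin-\operatorname{cl}C$ for all $y$. Conversely, if $f(w,x,y)+t\varepsilon\in-\operatorname{cl}C$ and $s<t$, then
$$f(w,x,y)+s\varepsilon\in-\operatorname{cl}C-\operatorname{int}C\subset-\operatorname{int}C.$$
This proves (2.1), and (ii) follows. Under the assumption of (iii), the right side of (2.1) is an increasing union of convex sets. □

The last preliminary is a version of the usual construction of selections over skeleta; compare [16, 19].

**Proposition 2.8.** *Let $L$ be a polytope, and let $\Gamma:P\to2^L$ have nonempty values and open graph in $P\times L$.*

(i) *$\Gamma$ has a selection that is continuous off codimension $1$.*

(ii) *If the values are path-connected, then $\Gamma$ has a selection that is continuous off codimension $2$.*

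*Proof.* (i). Near each point of $P$ there is a constant selection. Triangulate $P$ so finely that each closed simplex has a constant selection, and use one such constant on each open simplex.

(ii). Cover $P$ by closed sets $F_1,\dots,F_r$ for which there are points $c_i$ with $c_i\in\Gamma(p)$ for all $p\in F_i$. For each $q\in P$ and all $i,j$ with $q\in F_i\cap F_j$, choose a path $\gamma_{q,i,j}$ in $\Gamma(q)$ from $c_i$ to $c_j$. There is an open neighborhood $N_q$ of $q$ such that these finitely many paths lie in $\Gamma(p)$ for all $p\in N_q$. Shrink $N_q$ so that it misses every $F_i$ not containing $q$.

Take a triangulation of $P$, with at least three vertices, in which the closed star of each vertex lies in some $N_q$. Give each vertex $v$ a label $i(v)$ with $v\in F_{i(v)}$. For each edge $[v,v']$ choose $q$ such that $N_q$ contains the closed star of $v$. Then $q\in F_{i(v)}\cap F_{i(v')}$, and we map the edge along $\gamma_{q,i(v),i(v')}$. This defines a continuous map $\sigma_1$ on the $1$-skeleton. By construction, $\sigma_1(p')\in\Gamma(p)$ whenever $p'$ is in the $1$-skeleton and $p,p'$ lie in a common closed simplex.

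Let $\beta_v(p)$ be the barycentric coordinates of $p$, and let $\beta(p)$ be the third largest of them, counted with multiplicity. Put
$$\Sigma=\{p:\max_v\beta_v(p)=\beta(p)\}.$$
This is the set where at least three coordinates attain the maximum, so it is a polyhedron of dimension at most $d-2$. On $P\setminus\Sigma$ define the continuous map
$$\rho(p)=\frac{\sum_v(\beta_v(p)-\beta(p))_+\,v}{\sum_v(\beta_v(p)-\beta(p))_+}.$$
At most two weights are positive, so $\rho(p)$ belongs to the $1$-skeleton of a simplex containing $p$. Let $\sigma=\sigma_1\circ\rho$ off $\Sigma$, and choose $\sigma(p)\in\Gamma(p)$ arbitrarily on $\Sigma$. Since $\Sigma$ is closed, $\operatorname{Disc}\sigma\subset\Sigma$. □

## 3 Main Results

We begin with a parametric form of the Fan–Browder fixed point theorem [5]. Pairwise intersection of the values will single out one component of the fixed point set in a suitable polytope.

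**Theorem 3.1.** *Let $A:P\times K\to2^K$ and $G(p)=\{x\in K:x\in A(p,x)\}$. Assume that:*

(i) *$A$ has open graph;*

(ii) *the values of $A$ are nonempty and convex.*

*Then $G$ has a selection that is continuous off codimension $1$. Assume in addition that:*

(iii) *$A(p,x)\cap A(p,x')\ne\emptyset$ for all $p\in P$ and $x,x'\in K$.*

*Then $G$ contains an l.s.c. mapping with nonempty path-connected values, and $G$ has a selection that is continuous off codimension $2$.*

*Proof.* By Lemma 2.3, $A$ has a continuous selection with values in a polytope $L_0\subset K$. Brouwer's theorem gives $G(p)\cap L_0\ne\emptyset$ for every $p$. The mapping $p\mapsto G(p)\cap L_0$ has open graph in $P\times L_0$, so Proposition 2.8(i) proves the first assertion.

Now assume (iii). Lemma 2.3 gives a polytope $L\subset K$ and a continuous map $m:P\times K\times K\to L$ with
$$m(p,x,x')\in A(p,x)\cap A(p,x').$$
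Define $h_p:L\to L$ by $h_p(x)=m(p,x,x)$, and put $G_L(p)=G(p)\cap L$. Then $G_L$ has open graph in $P\times L$, and $\operatorname{Fix}h_p\subset G_L(p)$.

Each component $U$ of $G_L(p)$ is open in $L$, path-connected, and closed in $G_L(p)$. Hence $i(h_p,U)$ is defined. Only finitely many components meet the compact set $\operatorname{Fix}h_p$, and their indices add up to $1$.

*Step 1: exactly one component has nonzero index.* Suppose that two distinct components $U,U'$ have nonzero index. For $s\in[0,1]$ define $H_s:L\times L\to L\times L$ by
$$H_s(x,x')=\big((1-s)h_p(x)+s\,m(p,x,x'),\ \ (1-s)h_p(x')+s\,m(p,x,x')\big).$$
By convexity, the first coordinate lies in $A(p,x)$ and the second in $A(p,x')$. Therefore the compact set $\bigcup_s\operatorname{Fix}H_s$ is contained in $G_L(p)\times G_L(p)$. The set $U\times U'$ is open and closed in this product, so its intersection with $\bigcup_s\operatorname{Fix}H_s$ is compact. Lemma 2.4 yields
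$$i(H_1,U\times U')=i(H_0,U\times U')=i(h_p,U)\,i(h_p,U')\ne0.$$
Thus $H_1$ has a fixed point in $U\times U'$. But the two coordinates of $H_1$ are equal, whereas $U\cap U'=\emptyset$. This is a contradiction.

Let $\Gamma(p)$ be the unique component of nonzero index. Its index is $1$.

*Step 2: $\Gamma$ has open graph in $P\times L$.* Fix $p_0\in P$ and $x_0\in\Gamma(p_0)$. Let $U_1=\Gamma(p_0),U_2,\dots,U_r$ be the components that meet $\operatorname{Fix}h_{p_0}$. Choose connected sets $V_j$, open in $L$, with
$$U_j\cap\operatorname{Fix}h_{p_0}\subset V_j,\qquad \operatorname{cl}V_j\subset U_j,\qquad x_0\in V_1.$$
To obtain $V_j$, cover the compact set that it must contain by finitely many closed balls of $L$ inside $U_j$. Join the balls by paths in $U_j$, and take a small metric neighborhood of the union.

For all $p$ near $p_0$ we have $\operatorname{cl}V_j\subset G_L(p)$ for every $j$. Since $h_p\to h_{p_0}$ uniformly, we may also assume that no map $(1-s)h_{p_0}+sh_p$, $0\le s\le 1$, has a fixed point in the compact set $L\setminus\bigcup_jV_j$. Lemma 2.4 then gives
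$$i(h_p,V_1)=1,\qquad i(h_p,V_j)=0\quad(j\ge2).$$
The component of $G_L(p)$ containing $V_1$ contains every $V_j$ that it meets. Its index is therefore $1$, so it equals $\Gamma(p)$. Hence $V_1\subset\Gamma(p)$ for all $p$ near $p_0$, which proves Step 2.

Thus $\Gamma$ is l.s.c., and Proposition 2.8(ii) provides the required selection. □

**Theorem 3.2.** *Let $\varepsilon\in\operatorname{int}C$, and assume that:*

(i) *$f$ is continuous;*

(ii) *$f(w,\cdot,y)$ is $C$-quasiconcave for all $w\in W$ and $y\in K$;*

(iii) *$\Omega(w,\varepsilon)\ne\emptyset$ for all $w\in W$.*

*Then, for every feedback $T$ and every $t>1$, the mapping $\Omega_T(\cdot,t\varepsilon)$ has a selection that is continuous off codimension $1$. If any two of the sets $\Omega(w,\varepsilon)$ meet, then it contains an l.s.c. mapping with nonempty path-connected values and has a selection that is continuous off codimension $2$.*

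*Proof.* By Proposition 2.7, Theorem 3.1 applies to $A(p,x)=A_t(T(p,x))$, and $G(p)\subset\Omega_T(p,t\varepsilon)$. □

We turn to the lower bounds. The next theorem replaces an open cover by *disjoint* compact sets that no continuous two-parameter motion can avoid. Because the sets are disjoint, a feedback can be prescribed on each of them independently.

**Theorem 3.3.** *Let $O_1,\dots,O_N$ be an open cover of $K$. There are pairwise disjoint compact sets $B_i\subset[0,1]^2\times O_i$, $i=1,\dots,N$, such that the graph of every continuous map $[0,1]^2\to K$ meets $B_1\cup\dots\cup B_N$.*

*Proof.* Identify $[0,1]^2$ with $\mathbb D$ by a homeomorphism. Let $\psi_1,\dots,\psi_N$ be a partition of unity on $K$ with $\psi_i=0$ outside $O_i$. Regard $\psi=(\psi_1,\dots,\psi_N)$ as a map into $[0,1]^N\subset\mathbb S^N$. Take the sets $M_\alpha$ of Proposition 2.6 with $\delta=1/N$, and put
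$$M'_\alpha=\{(p,x)\in\mathbb D\times K:(p,\psi(x))\in M_\alpha\}.$$
These sets are compact and pairwise disjoint. If $\sigma:\mathbb D\to K$ is continuous, the graph of $\psi\circ\sigma$ meets some $M_\alpha$, so the graph of $\sigma$ meets $M'_\alpha$.

For each nonempty $M'_\alpha$, choose a point $(p,x)$ in it and an index $i(\alpha)$ with $\psi_{i(\alpha)}(x)\ge1/N$. By Proposition 2.6(i), $\psi_{i(\alpha)}(x')>0$ for every $(p',x')\in M'_\alpha$. Hence $M'_\alpha\subset\mathbb D\times O_{i(\alpha)}$. Let $B_i$ be the union of the sets $M'_\alpha$ with $i(\alpha)=i$. □

The following theorem makes no convexity or concavity assumption on $f$. Its first part is the familiar fold.

**Theorem 3.4.** *Let $f$ be continuous and $\varepsilon\in\operatorname{int}C$.*

(a) *Suppose that two of the sets $\Omega(w,\varepsilon)$ are disjoint. Then there are a feedback $T$ and $t>1$ such that $\Omega_T(\cdot,t\varepsilon)$ contains no l.s.c. mapping with nonempty connected values, and each of its selections satisfies*
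$$\mathcal H^{d-1}(\operatorname{Disc}\sigma)\ge1.$$

(b) *Suppose that $d\ge2$ and $\bigcap_{w\in W}\Omega(w,\varepsilon)=\emptyset$. Then there are a feedback $T$ and $t>1$ such that each selection of $\Omega_T(\cdot,t\varepsilon)$ satisfies*
$$\mathcal H^{d-2}(\operatorname{Disc}\sigma)\ge1.$$

*Proof.* (a). By Proposition 2.7(i) and compactness, there are $w_0,w_1\in W$ and $t>1$ for which the closed sets $\Omega(w_0,t\varepsilon)$ and $\Omega(w_1,t\varepsilon)$ are disjoint. Let $\psi:K\to[0,1]$ be continuous, equal to $0$ on the first set and to $1$ on the second. The compact sets
$$J_0=\big(\{0\}\times[\tfrac13,1]\big)\cup\big([0,\tfrac12]\times\{\tfrac13\}\big),\qquad 
J_1=\big(\{1\}\times[0,\tfrac23]\big)\cup\big([\tfrac12,1]\times\{\tfrac23\}\big)$$
are disjoint. Choose a continuous $\chi:[0,1]^2\to[0,1]$ that equals $0$ on $J_0$ and $1$ on $J_1$, and put
$$T(p,x)=w_0+\chi(p_1,\psi(x))(w_1-w_0).$$
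If $(p_1,\psi(x))\in J_0\cup J_1$, then $x\notin\Omega_T(p,t\varepsilon)$.

Fix $q\in[0,1]^{d-1}$. Suppose that $\Gamma:[0,1]\to2^K$ is l.s.c., has nonempty connected values, and satisfies $\Gamma(s)\subset\Omega_T((s,q),t\varepsilon)$. For $s\le1/2$, the connected set $\psi(\Gamma(s))$ omits $1/3$, so it lies entirely below or entirely above $1/3$. By lower semicontinuity, each alternative holds on an open subset of $[0,1/2]$. The first holds at $s=0$, and hence at $s=1/2$. The same argument on $[1/2,1]$ shows that $\psi(\Gamma(1/2))$ lies above $2/3$, a contradiction.

This proves the first assertion. It also shows that every selection $\sigma$ has a discontinuity on every segment $[0,1]\times\{q\}$. Thus $\operatorname{Disc}\sigma$ projects onto $[0,1]^{d-1}$. Orthogonal projections do not increase Hausdorff measure, so the estimate follows.

(b). The closed sets $\Omega(w,s\varepsilon)$, with $w\in W$ and $s>1$, have empty intersection. By compactness and monotonicity in $s$, there are $w_1,\dots,w_N\in W$ and $t>1$ such that the open sets
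$$O_i=K\setminus\Omega(w_i,t\varepsilon)$$
cover $K$. Take $B_1,\dots,B_N$ from Theorem 3.3.

Since these sets are disjoint, the complements of $\bigcup_{j\ne i}B_j$, $i=1,\dots,N$, form an open cover of $[0,1]^2\times K$. A subordinate partition of unity $(\chi_i)$ satisfies $\chi_i=1$ on $B_i$. Define
$$T(p,x)=\sum_{i=1}^N\chi_i(p_1,p_2,x)\,w_i .$$
This is a feedback because $W$ is convex. If $(p_1,p_2,x)\in B_i$, then $T(p,x)=w_i$ and $x\in O_i$, so $x\notin\Omega_T(p,t\varepsilon)$.

Let $\sigma$ be a selection and $q\in[0,1]^{d-2}$. The graph of $\sigma(\cdot,\cdot,q)$ misses every $B_i$, so this map is not continuous. Hence $\operatorname{Disc}\sigma$ projects onto $[0,1]^{d-2}$, and the estimate follows. □

**Remark 3.5.** These examples are stable under perturbation. Each proof uses only that $x\notin\Omega(T(p,x),t\varepsilon)$ for all $(p,x)$ in a certain compact set. By Proposition 2.7(i), this remains true for every feedback uniformly close to $T$.

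If $X$ is finite-dimensional, $T$ can therefore be chosen polynomial. Indeed, the feedback constructed above takes values in a polytope $Q\subset W$. Extend it to a box containing $P\times K$ by means of a retraction. The Bernstein polynomials of the extension take values in $Q$ and converge uniformly.

We can now state the classification.

**Theorem 3.6.** *Let $\varepsilon\in\operatorname{int}C$ and let $f$ be continuous.*

(I) *Suppose that $f(w,\cdot,y)$ is $C$-quasiconcave for all $w,y$, and that every $\Omega(w,\varepsilon)$ is nonempty. Then $\Omega_T(\cdot,t\varepsilon)$ has a selection that is continuous off codimension $1$, for every feedback $T$ and every $t>1$. Moreover, the following are equivalent:*

1. *any two of the sets $\Omega(w,\varepsilon)$ meet;*
2. *for all $T$ and $t>1$, $\Omega_T(\cdot,t\varepsilon)$ contains an l.s.c. mapping with nonempty connected values;*
3. *for all $T$ and $t>1$, it has a selection with $\mathcal H^{d-1}(\operatorname{Disc}\sigma)=0$;*
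4. *for all $T$ and $t>1$, it has a selection that is continuous off codimension $2$.*

(II) *Suppose that $d\ge2$. With no further assumption on $f$, the following are equivalent:*

1. *the sets $\Omega(w,\varepsilon)$ have a common point;*
2. *for all $T$ and $t>1$, $\Omega_T(\cdot,t\varepsilon)$ has a continuous selection;*
3. *for all $T$ and $t>1$, it has a selection with $\mathcal H^{d-2}(\operatorname{Disc}\sigma)=0$.*

*Proof.* (I). Theorem 3.2 gives the first assertion and shows that 1 implies 2 and 4. Clearly 4 implies 3. By Theorem 3.4(a), each of 2 and 3 implies 1.

(II). A common point is a constant selection for every $T$ and $t$, so 1 implies 2. Clearly 2 implies 3, and 3 implies 1 by Theorem 3.4(b). □

Our first application concerns problems with no concavity in the unknown. Let $X$ be locally convex and let $K$ have more than one point. Denote by $W_K$ the set of continuous affine functions $K\to[0,1]$, with the supremum norm, and put
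$$a(K)=\min_{x\in K}\ \sup_{w\in W_K}\big(w(x)-\min_Kw\big).$$
The minimum is attained because the supremum is lower semicontinuous in $x$. Taking $w$ onto $[0,1]$ and comparing it with $1-w$, we see that $1/2\le a(K)\le1$. In finite dimensions, $a(K)/(1-a(K))$ is Minkowski's measure of asymmetry; see [10].

**Corollary 3.7.** *Let $X$ be locally convex, let $K$ have more than one point, and let $e,\varepsilon\in\operatorname{int}C$. Let $\mathcal F$ be the class of continuous maps $g:P\times K\times K\to Z$ such that, for all $p,x,y,y'$:*

(i) *$g(p,x,x)=\theta_Z$;*

(ii) *$g(p,x,\cdot)$ is $C$-convex;*

(iii) *$g(p,x,y)-g(p,x,y')\in e-C$.*

*Write $\Omega_g(p)=\{x\in K:g(p,x,y)+\varepsilon\notin-\operatorname{int}C\text{ for all }y\in K\}$.*

(a) *If $\varepsilon\in\frac12e-\operatorname{int}C$, then for some $g\in\mathcal F$ every selection of $\Omega_g$ has $\mathcal H^{d-1}(\operatorname{Disc}\sigma)\ge1$.*

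(b) *If $\varepsilon\notin\frac12e-\operatorname{cl}C$, then for every $g\in\mathcal F$ the mapping $\Omega_g$ has a selection that is continuous off codimension $2$. For $d=1$ this selection is continuous.*

(c) *If $d\ge2$ and $\varepsilon\in a(K)e-\operatorname{int}C$, then for some $g\in\mathcal F$ every selection of $\Omega_g$ has $\mathcal H^{d-2}(\operatorname{Disc}\sigma)\ge1$.*

(d) *If $\varepsilon\notin a(K)e-\operatorname{int}C$, then one point of $K$ belongs to $\Omega_g(p)$ for all $g\in\mathcal F$ and $p\in P$.*

*Proof.* (a) and (c). Let $W=W_K$ and $f(w,x,y)=(w(y)-w(x))e$. For $s>0$,
$$\Omega(w,se)=\{x\in K:w(x)-\min_Kw\le s\}.\tag{3.1}$$
If $s<1/2$ and $w$ maps onto $[0,1]$, then the sets belonging to $w$ and $1-w$ are disjoint. If $s<a(K)$, the sets (3.1) have no common point.

Choose $s>0$ with $\varepsilon\in se-\operatorname{int}C$, where $s<1/2$ in case (a) and $s<a(K)$ in case (c). Apply Theorem 3.4 with the tolerance $se$ to obtain $T$ and $t$. The map $g(p,x,y)=f(T(p,x),x,y)$ belongs to $\mathcal F$, and $\Omega_g(p)\subset\Omega_T(p,tse)$. The estimates follow.

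(b). Choose $s>1/2$ with $se-\varepsilon\notin\operatorname{int}C$, and separate this point from the open convex set $\operatorname{int}C$. We obtain a continuous linear functional $\lambda$, nonnegative on $C$, with $\lambda(e)=1$ and $\lambda(\varepsilon)\ge s$. The function $\varphi=\lambda\circ g$ is convex in $y$, and its oscillation in $y$ is at most $1$. Put
$$A(p,x)=\{v\in K:\varphi(p,x,v)<\min_{y\in K}\varphi(p,x,y)+\lambda(\varepsilon)\}.$$
This mapping has open graph and nonempty convex values. If $z$ minimizes $\varphi(p,x,\cdot)$ and $z'$ minimizes $\varphi(p,x',\cdot)$, then $(z+z')/2$ lies in both $A(p,x)$ and $A(p,x')$. If $x\in A(p,x)$, then $\lambda(g(p,x,y)+\varepsilon)>0$ for all $y$, so $x\in\Omega_g(p)$. Now apply Theorem 3.1.

(d). Write $a=a(K)$, and let $c$ attain the minimum defining $a$. We claim that $c\in(1-a)y+aK$ for every $y\in K$. Otherwise some continuous linear functional $\ell$ satisfies
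$$\ell(c)>(1-a)\ell(y)+a\max_K\ell\ge(1-a)\min_K\ell+a\max_K\ell .$$
Then $\ell$ is not constant on $K$. Rescaling it to a function $w$ that maps $K$ onto $[0,1]$ gives $w(c)>a$, a contradiction.

So $c=(1-a)y+ay'$ for some $y'\in K$. Conditions (i)–(iii) give $g(p,c,y)+ae\in C$. If $g(p,c,y)+\varepsilon\in-\operatorname{int}C$, subtraction yields $ae-\varepsilon\in\operatorname{int}C$, contrary to the assumption. Hence $c\in\Omega_g(p)$. □

The bifunctions constructed in (a) and (c) are affine in $y$. By Remark 3.5, in finite dimensions they can be taken to be variational inequalities with polynomial operators.

**Example 3.8.** Let $K=\Delta_k$ be the simplex of probability vectors in $\mathbb R^k$, $k\ge2$. Then $a(K)=1-1/k$. The barycenter gives the upper bound. For the lower bound, given $x$, choose $j$ with $x_j\le1/k$ and take $w(y)=1-y_j$.

Now let $2\le r<k$ and $1-1/r\le s<1-1/k$. Any $r$ of the sets (3.1) meet, since they contain the average of $r$ corresponding minimizers. Nevertheless, some two-parameter feedback admits no continuous selection. Thus no condition of the form "any $r$ frozen solution sets meet", with $r$ independent of $K$, is sufficient for two parameters.

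Next we treat approximate fixed points. For $K$ in a normed space, let $\operatorname{rad}K=\min_{x\in K}\max_{w\in K}\|x-w\|$ be its Chebyshev radius with center in $K$.

**Corollary 3.9.** *Let $X$ be normed, let $K$ have more than one point, and let $\varepsilon>0$. For a continuous map $T:P\times K\to K$, consider the maps $\sigma:P\to K$ satisfying*
$$\|\sigma(p)-T(p,\sigma(p))\|\le\varepsilon\quad\text{for all }p\in P.$$

(a) *If $\varepsilon<\frac12\operatorname{diam}K$, then for some $T$ all such maps have $\mathcal H^{d-1}(\operatorname{Disc}\sigma)\ge1$.*

(b) *If $\varepsilon>\frac12\operatorname{diam}K$, then for every $T$ one of them is continuous off codimension $2$.*

(c) *If $d\ge2$ and $\varepsilon<\operatorname{rad}K$, then for some $T$ all such maps have $\mathcal H^{d-2}(\operatorname{Disc}\sigma)\ge1$.*

(d) *If $\varepsilon\ge\operatorname{rad}K$, then one constant map works for every $T$.*

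*Proof.* Take $W=K$, $Z=\mathbb R$, $C=\mathbb R_+$ and $f(w,x,y)=-\|x-w\|$. Then $\Omega(w,s)$ is the closed ball in $K$ with center $w$ and radius $s$. These balls meet pairwise exactly when $s\ge\frac12\operatorname{diam}K$. They have a common point exactly when $s\ge\operatorname{rad}K$, which gives (d). Theorem 3.4 gives (a) and (c). Theorem 3.2, applied with the tolerance $\frac12\operatorname{diam}K$, gives (b). □

In particular, consider any rule that assigns a point of $K$ to each continuous self-map of $K$ and is continuous for the uniform topology. By (c), its worst residual is no smaller than that of the rule which ignores the map and returns a Chebyshev center.

Finally we consider finite games. A *family of games* has $n$ players with $k\ge2$ actions each, and payoffs in $[0,1]$ that depend continuously on $p\in P$. A mixed profile is an *ε-equilibrium* if no player can gain more than $\varepsilon$ by a unilateral deviation. Giving weight one half to a best reply, as in part (b) below, is a device familiar from [6].

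**Corollary 3.10.** *Fix $k\ge2$ and $\varepsilon>0$.*

(a) *If $\varepsilon<1/2$, then for all large $n$ there is a family of games in which every selection of ε-equilibria has $\mathcal H^{d-1}(\operatorname{Disc}\sigma)\ge1$.*

(b) *If $\varepsilon>1/2$, then every family of games, with any number of players, has a selection of ε-equilibria that is continuous off codimension $2$.*

(c) *If $d\ge2$ and $\varepsilon<1-1/k$, then for all large $n$ there is a family of games in which every selection of ε-equilibria has $\mathcal H^{d-2}(\operatorname{Disc}\sigma)\ge1$.*

(d) *If $\varepsilon\ge1-1/k$, then uniform randomization is an ε-equilibrium of every game.*

*Proof.* Part (d) holds because uniform randomization gives weight at least $1/k$ to best replies.

(b). Let $K=(\Delta_k)^n$, let $u_i$ be the expected payoff of player $i$, and put
$$A(p,x)=\Big\{v\in K: u_i(p,v_i,x_{-i})>\max_{y_i}u_i(p,y_i,x_{-i})-\varepsilon\ \text{ for all }i\Big\}.$$
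This mapping has open graph and nonempty convex values. If $z$ and $z'$ are profiles of best replies to $x$ and $x'$, then $(z+z')/2\in A(p,x)\cap A(p,x')$. Every $x\in A(p,x)$ is an ε-equilibrium, so Theorem 3.1 applies.

(a) and (c). Choose $s>\varepsilon$, with $s<1/2$ in case (a) and $s<1-1/k$ in case (c). Use the frozen problems (3.1) with $K=\Delta_k$, $Z=\mathbb R$ and $e=1$. By Theorem 3.4 there is a feedback $T:P\times\Delta_k\to W_{\Delta_k}$ such that every selection of $\Omega_T(\cdot,s)$ satisfies the stated estimate.

Let $v_1,\dots,v_k$ be the vertices of $\Delta_k$. Give player $i$ the payoff $1-T(p,\nu_i)(v_j)$ for action $j$, where $\nu_i\in\Delta_k$ is the empirical distribution of the actions of the other players.

Let $x$ be a mixed profile and $\mu=\frac1n\sum_ix_i$. By independence,
$$\mathbb E\|\nu_i-\mu\|_2^2\le\frac1{n-1}+\frac2{(n-1)^2}.$$
The functions $(p,\nu)\mapsto T(p,\nu)(v_j)$ are bounded and uniformly continuous. Hence, for large $n$, the expected payoff of action $j$ differs from $1-T(p,\mu)(v_j)$ by at most $(s-\varepsilon)/2$, uniformly in $p,x,i,j$.

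Suppose that $x$ is an ε-equilibrium, and write $w=T(p,\mu)$. Then $w(x_i)-\min w\le s$ for every $i$. Since $w$ is affine, averaging gives $\mu\in\Omega_T(p,s)$. Thus the average of the coordinates of a selection of ε-equilibria is a selection of $\Omega_T(\cdot,s)$. Every discontinuity of the average is a discontinuity of the original selection, and the estimates follow. □

Two questions remain open here. We have not determined when the enlargement $t>1$ in Theorem 3.2 can be omitted. Also, when the frozen solution sets are not convex, pairwise intersection is still necessary for avoiding discontinuities of codimension one, but we do not have a necessary and sufficient condition.
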